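\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corr}{Corollary}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Noise Tolerance Through Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the learning of a classifier from labels that have
been flipped at random, each with a probability below one half that may
depend on the feature vector. Manwani and Sastry showed that minimizing
0-1 risk on such labels costs no accuracy in two situations: when the
noise is uniform, and when the minimum noise-free risk is zero. The
existing proofs evaluate the noisy risk and then argue separately for
each situation. We prove both parts at once. Where a classifier disagrees
with the optimal one, either hypothesis makes the label flip independent
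of which of the two is right. The theorem then follows from the product
rule for expectations. It holds for any distribution and any family of
classifiers, with noise rates arbitrarily close to one half. The argument
also shows why tolerance can fail, and it extends to symmetric loss
functions.
\end{abstract}

\section{Introduction}
Training labels are often wrong. Annotators make mistakes, classes
overlap, and some parts of the feature space are harder to label than
others. One would like to know when a learning method can ignore such
errors and lose nothing.

Manwani and Sastry \cite{MS} studied this question for risk minimization.
Their main theorem \cite[Theorem~1]{MS} says that the 0-1 loss tolerates
uniform noise, and that it tolerates non-uniform noise if some available
classifier has zero risk on noise-free data. The first hypothesis is about
the noise and the second is about the classifiers, and each is handled by
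its own argument.

We observe that the two hypotheses do the same job. A comparison between
the optimal classifier and a rival on a noisy label is decided by a
product of two signs. One records which classifier is really right, and
the other records whether the label was flipped. Uniform noise makes the
second sign independent of the data. Zero risk makes the first sign
constant. Either way the signs are independent, so their means multiply,
and this proves the theorem.

Section~II reviews earlier work and sets up the problem. Section~III
contains the proof and two by-products. Section~IV compares it with the
earlier proofs, and Section~V concludes.

\section{Noise Tolerant Learning}
Angluin and Laird \cite{AL} showed that one can learn under uniform noise
by minimizing disagreements; see \cite{Diochnos} for a recent survey.
The work closest to ours, apart from \cite{MS}, is that of Ghosh, Manwani
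and Sastry \cite{GMS}, who streamlined the proof in \cite{MS} and extended
it to symmetric losses. Multiclass versions appear in \cite{GKS}, and the
role of symmetry is examined in \cite{RMW}. Excess risks over the Bayes
classifier, with and without noise, are compared in \cite{MRN,ZZGS}.

Our tools are old. Comparing two classifiers only where they disagree is
the idea behind McNemar's test \cite{McNemar} and the usual formula for
excess risk over the Bayes classifier \cite[Theorem~2.2]{DGL}. Expressing
accuracy through products of signs is common in learning theory (e.g.,
\cite{KK}). That the biases of independent bits multiply is known in
cryptanalysis as the piling-up lemma \cite{Matsui}. None of the cited
results is assumed in our proofs.

We use the model of \cite{MS}. Let $\xx$ be a random feature vector and
$y\in\{-1,1\}$ its noise-free label. The learner sees the label
$\varepsilon y$, where $\varepsilon\in\{-1,1\}$ and
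\[
P[\varepsilon=-1\mid \xx,y]=\eta_{\xx}.
\]
The noise is {\em uniform} if $\eta_{\xx}$ is constant, in which case
$\varepsilon$ is independent of $(\xx,y)$. In \cite{MS}, $y$ is a function
of $\xx$; we allow this but do not need it.

Let $\F$ be any family of measurable real functions on the feature space.
The classifier $f\in\F$ predicts $\sign f(\xx)\in\{-1,1\}$, with
$\sign 0=1$. For a loss function $L$, its noise-free and noisy risks are
\[
R(f)=E[L(f(\xx),y)],\quad R^{\eta}(f)=E[L(f(\xx),\varepsilon y)].
\]
As in \cite{MS}, $R$ is assumed to have a minimizer $f^*$ in $\F$.

{\bf Definition~1} (\cite{MS}): Risk minimization is {\em noise tolerant}
if each minimizer $f^*_{\eta}$ of $R^{\eta}$ over $\F$ satisfies
\[
P[\sign f^*_{\eta}(\xx)=y]=P[\sign f^*(\xx)=y].
\]

\section{Noise Tolerance of Risk Minimization}
\subsection{0-1 Loss Function}
Here $L(t,z)$ is $1$ if $\sign t\neq z$ and $0$ otherwise. Thus $R(f)$ is
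the probability that $f$ errs on noise-free data.

\begin{theorem}[Manwani and Sastry]\label{thm:main}
Let $\eta_{\xx}<1/2$ for all $\xx$. Suppose that (i) the noise is uniform,
or (ii) $R(f^*)=0$. Then, under 0-1 loss, $R$ and $R^{\eta}$ have the same
minimizers in $\F$. In particular, risk minimization is noise tolerant.
\end{theorem}

\begin{IEEEproof}
Fix $f\in\F$ and let $D$ be the event that $f$ and $f^*$ predict different
labels. We may assume $P(D)>0$, since otherwise $f$ and $f^*$ have the same
risks. Put $U=y\sign f^*(\xx)$. Off $D$ the two classifiers incur equal
loss, and on $D$ exactly one of them matches the label. So
\begin{equation}\label{eq:signs}
\begin{aligned}
R(f)-R(f^*)&=P(D)\,E[U\mid D],\\
R^{\eta}(f)-R^{\eta}(f^*)&=P(D)\,E[\varepsilon U\mid D].
\end{aligned}
\end{equation}
Given $D$, the signs $\varepsilon$ and $U$ are independent, because either
$\varepsilon$ is independent of $(\xx,y)$ or $U=1$ almost surely. Hence
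\begin{equation}\label{eq:main}
R^{\eta}(f)-R^{\eta}(f^*)=E[\varepsilon\mid D]\,\bigl(R(f)-R(f^*)\bigr).
\end{equation}
Since $E[\varepsilon\mid D]=E[1-2\eta_{\xx}\mid D]>0$, the left side is
nonnegative, and it vanishes exactly when $f$ minimizes~$R$.
\end{IEEEproof}

{\bf Remark~1}: The last step uses only that a strictly positive random
variable has positive mean, so $\sup_{\xx}\eta_{\xx}=1/2$ is allowed. The
distribution is arbitrary. As in \cite{MS}, it may be the empirical
distribution of a sample, with $R^{\eta}$ averaged over the flips.

The proof of the main theorem is now complete, and the rest of this
section consists of by-products. If neither hypothesis holds,
(\ref{eq:signs}) is still valid. The right side of (\ref{eq:main}) then
acquires the extra term
\begin{equation}\label{eq:cov}
P(D)\Cov(\varepsilon,U\mid D)=4P(D)\,p(1-p)\,(\eta_{-}-\eta_{+}),
\end{equation}
where $p=P[U=1\mid D]$ and $\eta_{\pm}=E[\eta_{\xx}\mid D,\,U=\pm1]$. The
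term is zero if $p\in\{0,1\}$. To check (\ref{eq:cov}), note that for a
sign $U$ the covariance is $2p(1-p)$ times the difference of the two
conditional means of $\varepsilon$, which are $1-2\eta_{+}$ and
$1-2\eta_{-}$. (Covariance terms are also used to study non-uniform noise
in \cite{ZLL}.)

A worse classifier can therefore catch up with $f^*$ only if, within $D$,
the noise is heavier on average where $f^*$ is right. It was shown in
\cite{MS} that tolerance can indeed fail. Two points are enough.

\textbf{Example 1:} Let $\xx_1,\xx_2$ have probabilities $2/3,\,1/3$,
labels $1,-1$ and noise rates $2/5,\,0$. Let $\F$ consist of the constants
$1$ and $-1$. Without noise, $f^*=1$, with accuracy $2/3$. With noise, the
observed label is $1$ with probability $\frac23\cdot\frac35=\frac25$. Hence
$f^*_{\eta}=-1$, whose accuracy is $1/3$.

Noise that is heavier where $f^*$ is wrong does no harm.

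\begin{corr}\label{cor}
Let $\eta_{\xx}<1/2$ for all $\xx$. Suppose there is a constant $c$ such
that, almost surely, $\eta_{\xx}\leq c$ when $\sign f^*(\xx)=y$ and
$\eta_{\xx}\geq c$ otherwise. Then risk minimization under 0-1 loss is
noise tolerant.
\end{corr}

\begin{IEEEproof}
Take $f=f^*_{\eta}$; again we may assume $P(D)>0$. If $0<p<1$ then
$\eta_{+}\leq c\leq\eta_{-}$, so (\ref{eq:cov}) is always nonnegative. Thus
\[
0\geq R^{\eta}(f)-R^{\eta}(f^*)\geq
E[\varepsilon\mid D]\,\bigl(R(f)-R(f^*)\bigr),
\]
which forces $R(f)=R(f^*)$.
\end{IEEEproof}

Uniform noise is the case where $c$ is the common noise rate, and zero
risk is the case $c=1/2$.

\subsection{Symmetric Loss Functions}
A measurable loss $L\geq0$ is {\em symmetric} if $L(t,1)+L(t,-1)$ is a
finite constant. The proof in \cite{GMS} covers all such losses. So does
ours, once conditioning on $D$ is replaced by weighting.

\begin{theorem}[cf.\ {\cite[Theorem~1]{GMS}}]
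Let $L$ be symmetric and $\eta_{\xx}<1/2$ for all $\xx$. If the noise is
uniform or $R(f^*)=0$, then $R$ and $R^{\eta}$ have the same minimizers
in~$\F$.
\end{theorem}

\begin{IEEEproof}
Fix $f\in\F$ and put $\delta=L(f(\xx),1)-L(f^*(\xx),1)$. By symmetry,
\[
L(f(\xx),z)-L(f^*(\xx),z)=z\delta,\qquad z=\pm1.
\]
We may assume $m=E|\delta|>0$, since otherwise $f$ and $f^*$ have the same
risks. Let $Q$ be the probability with density $|\delta|/m$ with respect
to $P$, and let $U=y\sign\delta$. The noise-free and noisy risk differences
are $mE_Q[U]$ and $mE_Q[\varepsilon U]$.

The density depends on $\xx$ alone, so the law of $\varepsilon$ given
$(\xx,y)$ is the same under $Q$ as under $P$. If $R(f^*)=0$, then
$y\delta=L(f(\xx),y)\geq0$ almost surely, so $Q[U=1]=1$. Under either
hypothesis, then, $\varepsilon$ and $U$ are independent under $Q$. This
gives (\ref{eq:main}) with the positive factor $E_Q[1-2\eta_{\xx}]$ in
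place of $E[\varepsilon\mid D]$, and the claim follows as before.
\end{IEEEproof}

\section{Comparison With Earlier Proofs}
The simplest earlier proof of the whole of Theorem~\ref{thm:main} that we
know is the one in \cite{GMS}, specialized to 0-1 loss. The same scheme is
followed in \cite{MS} and \cite{GKS}. Written in full, it has four steps.
\begin{enumerate}
\item Expand the noisy risk over the two values of the label, and collect
terms to get
\[
R^{\eta}(f)=E[\eta_{\xx}]+E[(1-2\eta_{\xx})L(f(\xx),y)].
\]
\item For uniform noise, deduce that $R^{\eta}$ is an increasing affine
function of $R$.
\item For zero risk, note that the weighted term is nonnegative and
vanishes at $f^*$, so that $f^*$ minimizes $R^{\eta}$.
\item In that case, show also that every other minimizer of $R^{\eta}$ has
zero noise-free risk.
\end{enumerate}
The fourth step is easy and is left implicit in the proofs in
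\cite{MS,GMS}. It is needed because minimizers of 0-1 risk are seldom
unique.

Our proof never evaluates the noisy risk. The two lines of
(\ref{eq:signs}) are one statement, true for any label, and they use
nothing about the noise. Steps 2--4 are replaced by a single use of the
product rule, and each hypothesis enters only as a reason for independence.

The quantitative results in the literature do not give a shorter route.
The bound $R(f^*_{\eta})\leq R(f^*)/(1-2\sup_{\xx}\eta_{\xx})$ of
\cite{GMS} rests on step 1, needs rates bounded away from $1/2$, and does
not imply part (i). The excess risk bounds of \cite{MRN,ZZGS} are relative
to the Bayes classifier, which in part (i) need not belong to~$\F$.

The earlier proof is itself short and elementary, so the saving is one of
structure more than of length. Also, (\ref{eq:main}) is known under each
hypothesis separately, as it can be read off from step 1. What we have not
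seen before is the derivation of both parts from the same conditional
independence.

\section{Conclusion}
The two parts of the theorem of Manwani and Sastry express one fact:
multiplying a random sign by an independent sign of positive mean does not
change the direction of its bias. Applied where a classifier disagrees
with the optimal one, this shows that noise only rescales the excess risk
by a positive factor. When independence fails, its entire effect is the
covariance (\ref{eq:cov}), which is harmful only if the noise falls more
heavily on the examples that the optimal classifier gets right.

\end{document}
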